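# Folding Loss near Full Occupancy for Signals with Unknown Band Edges

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A receiver that takes $m$ linear measurements can in principle reconstruct a multiband signal occupying $m$ frequency bins. This report bounds the noise amplification incurred near that limit.

For every linear front end with downsampling factor $d\ge2$, every $k\ge2$, and all sufficiently small $\varepsilon$, some signal with $k$ wide, separated bands and occupancy $1-\varepsilon$ has peak noise gain at least $c\,d\,\varepsilon^{-\beta}$. Its mean noise gain, or folding loss, is at least $c\,d\,\varepsilon^{1-\beta}$. One may take $\beta=0.65$ for two bands, $\beta=1.04$ for four, and any positive $\beta<2-4/\sqrt k$, with $c=c(k,\beta)>0$. The folding loss therefore diverges for four or more bands, and the exponents of Gaussian projections are optimal in the limit of many bands.

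In the other direction, for three moving edges confined to known windows of suitable size, we construct a front end whose folding loss stays bounded at exactly 100% occupancy. The optimal exponents for a fixed number of bands are not determined.

## 1. INTRODUCTION

Analog-to-information receivers lower the sampling rate by exploiting spectral sparsity. The Lincoln Laboratory study [1] introduced Variable Projection and Unfolding (VPU), which searches over blocks of consecutive bins. In noiseless simulations it reconstructs signals that fill almost the whole downsampled band. The study also identifies the cost in noise, called the folding loss, and observes that it grows with signal bandwidth under random projections.

We ask whether a better front end could remove this growth. The answer depends on how many band edges are unknown.

**Bounded Folding Loss.** For one band, plain aliasing has the same loss at every occupancy. Section 3 shows that the folding loss can still be kept bounded with three moving edges, although it diverges for Gaussian projections.

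**Performance Bounds.** Section 4 shows that with three or more moving edges, the peak gain of every front end grows as a power of $1/\varepsilon$. With eight or more, so does the folding loss. These bounds hold even if each edge is known in advance to within a fixed small fraction of the bandwidth, and the decoder is told the exact support.

**Earlier Work.** Chen, Goldsmith and Eldar [2] determine the minimax information loss of universal sub-Nyquist sampling by averaging determinants over all subsets of the subbands. Haikin, Zamir and Gavish [3] study noise amplification for random supports. In both settings the number of bands grows with the dimension. For a fixed number of bands, a trace argument gives peak gain of order $d/\varepsilon$ if one band may shrink to a single bin. That argument does not apply to wide bands and does not make the folding loss diverge.

Universal sampling sets exist at every rate above the Landau rate [4, 5], and Lev [6] reaches that rate under an arithmetic condition on the widths. Section 4.5 limits how stable any such set can be.

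Our edge model also contains the universally decodable matrices of coding theory [7], whose condition numbers over the reals are compared numerically in [8]. We know of no earlier power-law lower bound that covers all matrices in either setting.

The closest analogue we know is Erdős's problem on polynomials with nested sets of zeros on the unit circle. There Beck [9] proved power-law growth and Linden [10] obtained an exponent below one. We use neither result. Our local inequality adapts the Welch bound [11] in its subspace form [12], and our construction begins with a tensor power, as do the Pascal-matrix constructions over finite fields.

## 2. FOLDING LOSS AND MOVING BAND EDGES

A spectrum $x\in\mathbb C^N$ is observed as $y=D(x+v)$. Here $D$ is $m\times N$ of rank $m$, the noise $v$ is white with unit variance, and $d=N/m$. Let $P=D^*(DD^*)^{-1}D$, and let $P_S$ be its principal submatrix on a set $S$.

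Given the support $S$, the maximum likelihood estimator of [1, Section 5.3] has error covariance $P_S^{-1}$. Define the *folding loss* and the *peak gain* by

$$L(S)=\frac{\operatorname{tr}P_S^{-1}}{|S|},\qquad G(S)=\frac1{\lambda_1(P_S)},$$

where $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues. Both are infinite if $P_S$ is singular. The *deficit* of $S$ is $t=m-|S|$, and $\varepsilon=t/m$.

We repeatedly use interlacing: if $S'$ is $S$ with $j$ bins deleted, then

$$\lambda_\ell(P_S)\le\lambda_\ell(P_{S'})\le\lambda_{\ell+j}(P_S).\tag{1}$$

**Definition 1.** An *$r$-edge model* consists of a core $S_0$ and ordered windows $W_1,\dots,W_r$ of $n$ bins each. These sets are disjoint, and
$$n\le m-|S_0|\le(r-1)n.$$
For $a\in\{0,\dots,n\}^r$, the support $S(a)$ consists of $S_0$ and the first $a_i$ bins of each $W_i$. Write $|a|=\sum a_i$ and $T(a)=m-|S(a)|$.

A signal with $k$ bands has $r=2k$ edges, with each window ordered outward from its band. Two bands, one of which starts at a known bin, have three.

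Two reference cases are useful.

- If $d$ is an integer and $D$ sums bins modulo $m$, every single band of at most $m$ bins has $L=G=d$.
- If $D$ is real Gaussian, the inverse Wishart mean gives $\mathbb E\,L(S)=1+(N-m)/(t-1)$ for $t\ge2$.

## 3. A THREE-EDGE FRONT END WITH BOUNDED FOLDING LOSS

### 3.1 SUMMARY OF RESULTS

**Theorem 1.** *There are absolute constants $\alpha<1$ and $K$ with the following property. Every three-edge model in which $n$ is a power of 16 and $m=|S_0|+n$ admits a real matrix $D$ such that*
$$L(S(a))\le K,\qquad G(S(a))\le K\Big(\frac n{t+1}\Big)^{\alpha}$$
*for every nonempty $S(a)$ with deficit $t\ge0$.*

A tensor power of three planar bases gives exponent $1$, which just fails to bound $L$. Only one pattern of binary digits attains that exponent, and a small rotation improves it.

### 3.2 TWO RECURSIONS

For a triple of vectors $x=(x_1,x_2,x_3)$, define the norm
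$$|||x|||^2=\sum_i\|x_i\|^2+\max_i\|x_i\|^2.$$
Let $F=(F_1,F_2,F_3)$ be subspaces whose dimensions sum to the ambient dimension. Let $\nu(F)\in(0,\infty]$ be the least constant such that
$$|||x|||\le\nu(F)\,\|x_1+x_2+x_3\|\qquad\text{whenever }x_i\in F_i.$$
Write $F^\perp$ for the triple of orthogonal complements.

Put $e_1=(1,0)$ and $e_{2,3}=(-\tfrac12,\pm\tfrac{\sqrt3}2)$. Let $J$ be rotation by $90^\circ$, and put $e_i'=Je_i$.

**Lemma 1.** *Let $F'$ be a triple of subspaces of $\mathbb R^p$.*

*(i) Suppose its dimensions sum to $p$, and let*
$$F=(e_1\otimes\mathbb R^p+e_1'\otimes F_1',\ \ e_2\otimes F_2',\ \ e_3\otimes F_3').$$
*Then $\nu(F)\le\sqrt{11/6}\,\nu(F')+4$. The same holds after a cyclic shift of the indices.*

*(ii) Suppose its dimensions sum to $2p$, and let $F_i=e_i\otimes F_i'$. Then $\nu(F)\le\sqrt2\,\nu(F'^\perp)+2$.*

*Proof.* Let $x_i\in F_i$ and $h=\sum x_i$.

(i) Write $h=e_1\otimes h_1+e_1'\otimes h_2$. There are $z_i\in F_i'$ with $\sum z_i=h_2$ such that
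$$x_1=e_1\otimes\Big(h_1+\frac{z_2-z_3}{\sqrt3}\Big)+e_1'\otimes z_1,\qquad x_2=\tfrac2{\sqrt3}e_2\otimes z_2,\qquad x_3=-\tfrac2{\sqrt3}e_3\otimes z_3 .$$
Replace $x_1$ by $x_1-h$ and $z_1$ by $z_1-h_2$. Each triple changes by at most $\sqrt2\|h\|$ in norm, and both now sum to zero.

Put $y_i=\|z_i\|^2$, $Y=\sum y_i$ and $y_*=\max y_i$. By the parallelogram law, the squared norms of the $x_i$ are $\frac23Y$, $\frac43y_2$ and $\frac43y_3$. Whichever of these is largest,
$$|||x|||^2\le2Y+\tfrac43y_*\le\tfrac{11}6(Y+y_*),$$
where the last step uses $Y\le3y_*$. Undoing the replacement proves (i).

(ii) Write $x_i=e_i\otimes z_i$. Then $z_i=g_i+w$ for a common vector $w$, where $g_i=\frac23(e_i^T\otimes I)h$ and $\sum\|g_i\|^2=\frac23\|h\|^2$.

We may assume $\nu'=\nu(F'^\perp)$ is finite. Decompose $w=\sum v_i$ with $v_i\in F_i'^\perp$, so that $\sum\|v_i\|^2\le\frac34\nu'^2\|w\|^2$. Since $z_i\perp v_i$,
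$$\|w\|^2=-\sum_i\langle g_i,v_i\rangle\le\nu'\|h\|\,\|w\|/\sqrt2 .$$
Hence $|||x|||\le2\|w\|+|||g|||\le(\sqrt2\,\nu'+2)\|h\|$. ∎

In $\mathbb R^2\otimes\mathbb R^2$, set
$$f_i=e_i\otimes e_i,\qquad s_i=\frac{e_i\otimes e_i'+e_i'\otimes e_i}{\sqrt2},\qquad \xi=\frac{e_i\otimes e_i'-e_i'\otimes e_i}{\sqrt2}.$$
The vector $\xi$ does not depend on $i$. For $0<\varphi\le\pi/4$, define
$$b_i=\cos\varphi\,\xi+\sin\varphi\,s_i,\qquad b_i'=-\sin\varphi\,\xi+\cos\varphi\,s_i,\qquad\tau=\tan^2\varphi.$$
At $\varphi=\pi/4$ we have $b_i=e_i\otimes e_i'$ and $b_i'=e_i'\otimes e_i$.

**Lemma 2.** *If the dimensions of $F'$ sum to $p$ and $F_i=f_i\otimes\mathbb R^p+b_i\otimes F_i'$, then $\nu(F)\le\sqrt{1+3\tau}\,\nu(F')+O(1)$, with an absolute implied constant.*

*Proof.* Write $x_i=f_i\otimes u_i+b_i\otimes z_i/\cos\varphi$ and $h=\sum x_i$. The $\xi$-component of $h$ is $\sum z_i$.

The $f_i$ form a basis of the symmetric tensors, and $s_i=\sqrt{2/3}\,(f_{i+2}-f_{i+1})$ with indices modulo 3. Hence
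$$u_i=\sqrt{2\tau/3}\,(z_{i+2}-z_{i+1})+O(\|h\|).$$
At a cost of $O(\|h\|)$, drop the error term and assume $\sum z_i=0$. In the notation of Lemma 1,
$$\|x_i\|^2=(1+\tau)y_i+\tfrac{2\tau}3(2Y-3y_i)=(1-\tau)y_i+\tfrac43\tau Y.$$
The sum over $i$ is $(1+3\tau)Y$, and the maximum is at most $(1+3\tau)y_*$. ∎

### 3.3 STABILITY UNDER A SMALL ROTATION

Given three ordered bases of $\mathbb R^b$, let $E_i(A_i)$ be the span of the first $A_i$ vectors of basis $i$. The bases are in *general position* if these three spaces are independent whenever $|A|\le b$.

**Lemma 3.** *Fix three bases in general position and $A$ with $|A|\in\{b-1,b-2\}$. For nearby bases, with spans $\tilde E_i$, there is a linear map $g$ carrying $E_i(A_i)$ to $\tilde E_i(A_i)$ and $E_i(A_i+1)$ to $\tilde E_i(A_i+1)$ for every $i$. Moreover $g\to I$ as the perturbation vanishes.*

*Proof.* Put $H_i=E_i(A_i)$ and $V_i=E_i(A_i+1)$. The sum map $\bigoplus V_i\to\mathbb R^b$ is onto. Its kernel $\mathcal R$ has dimension 2 when $|A|=b-1$ and dimension 1 when $|A|=b-2$.

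By general position, each functional $\mathcal R\to V_i/H_i$ is nonzero. In dimension 2, their kernels are three distinct lines. We can therefore choose an isomorphism $\phi:\mathcal R\to\tilde{\mathcal R}$, close to the identity, that matches the corresponding kernels.

The projection $\mathcal R\to V_i$ is injective by general position, except when $\dim\mathcal R=2$ and $A_i=0$. In that case its kernel is the $i$th line above. So $\phi$ always induces a map $g_i$ on the image of this projection, and $g_i$ sends vectors of $H_i$ into $\tilde H_i$.

The image is not contained in $H_i$, so it has a complement in $V_i$ that lies inside $H_i$. Extend $g_i$ by a near-identity map from that complement into $\tilde H_i$. Then $\bigoplus g_i$ carries $\mathcal R$ onto $\tilde{\mathcal R}$ and descends to the required map $g$. ∎

### 3.4 PROOF OF THEOREM 1

**The bases.** Start with the orthogonal matrices $[e_i,e_i']^{\otimes4}$, with columns numbered $0,\dots,15$. Lemma 1 shows that they are in general position, by the digit-stripping argument below with $p=1$.

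Replace columns 5 and 6 by $e_i\otimes e_i'\otimes b_i$ and $e_i\otimes e_i'\otimes b_i'$. Replace columns 10 and 9 by the images of these two vectors under $J^{\otimes4}$. Call the resulting orthogonal matrices $U_i$. At $\varphi=\pi/4$ nothing has changed except signs. For every $\varphi$, the map $J^{\otimes4}$ reverses the order of the columns of $U_i$, up to signs.

For $|a|=16^j$, let $F_i$ be the span of the first $a_i$ columns of $U_i^{\otimes j}$. Let $\nu_j$ be the maximum of $\nu(F)$ over such $a$, so $\nu_0=\sqrt2$.

**One base-16 digit.** Put $p=16^{j-1}$. Borrowing once if necessary, write $a_i=A_ip+a_i'$ with $0\le A_i\le15$, $0\le a_i'\le p$ and $|a'|\in\{p,2p\}$. Then
$$F_i=E_i(A_i)\otimes\mathbb R^p+(\text{column }A_i\text{ of }U_i)\otimes F_i',\tag{2}$$
where $F_i'$ is spanned by the first $a_i'$ columns of $U_i^{\otimes(j-1)}$. By the reversal symmetry, whichever of $\nu(F')$ and $\nu(F'^\perp)$ is defined is at most $\nu_{j-1}$.

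First use the unrotated bases in (2), keeping the same $F'$. Since $|A|\le15$, at most one $A_i$ has leading binary digit 1.

- If one does, Lemma 1(i) strips the leading digits.
- If none does, Lemma 1(ii) strips them and passes to orthogonal complements. Applying $J$ to each remaining binary factor restores the form (2), with complemented digits and with $F'^\perp$ in place of $F'$.

Four steps exhaust the digits. All four use (ii) only when $A=(5,5,5)$. Every other $A$ therefore gives
$$\nu(F)\le\sqrt{2^3\cdot\tfrac{11}6}\;\nu_{j-1}+O(1)=\sqrt{\tfrac{44}3}\;\nu_{j-1}+O(1).$$
The map $g\otimes I$ from Lemma 3 carries this triple to the rotated one. The rotation thus multiplies the bound by at most $\|g\|\|g^{-1}\|$. This factor tends to 1 as $\varphi\to\pi/4$, uniformly in $j$.

For $A=(5,5,5)$, apply Lemma 1(ii) twice and then Lemma 2 directly to the rotated triple. This gives
$$\nu(F)\le\sqrt{4(1+3\tau)}\;\nu_{j-1}+O(1).$$

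Fix $\varphi$ slightly below $\pi/4$. Both squared factors are then less than 16. Hence $\nu_j^2=O(16^{\alpha j})$ for some $\alpha\in(0,1)$.

**The front end.** For $n=16^j$, let $D$ be the direct sum of the identity on the core and
$$3^{-1/2}\,[\,U_1^{\otimes j},\ U_2^{\otimes j},\ U_3^{\otimes j}\,]$$
on the windows, with zero columns elsewhere. Its rows are orthonormal. Thus $P_{S(a)}=I\oplus\frac13M^TM$, where $M$ consists of the selected columns of the $U_i^{\otimes j}$.

For deficit $t$, take the largest $h\le j$ with $3(16^h-1)\le t$. Then $16^h\ge(t+1)/48$. We can increase the $a_i$ to multiples of $16^h$ that sum to $n$. The resulting subspaces are those of depth $j-h$, tensored with $\mathbb R^{16^h}$. By (1),
$$\lambda_1(M^TM)\ge\nu_{j-h}^{-2}\ge c\,\big((t+1)/n\big)^\alpha,$$
which bounds $G$.

Deleting $\ell-1$ columns at the edges and using (1) again gives $\lambda_\ell(M^TM)\ge c\,((t+\ell)/n)^\alpha$. The mean of $(n/s)^\alpha$ over $t<s\le n$ is at most $1/(1-\alpha)$, which bounds $L$. ∎

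## 4. PERFORMANCE BOUNDS

### 4.1 SUMMARY OF RESULTS

For $r\ge3$ and $1/r<\theta<1/2$, put
$$\psi(\theta)=\log\frac{r-1}{r(1-\theta)},$$
$$\chi(\theta)=\int_0^\theta\!\!\int_0^\theta\frac{dx\,dy}{1-x-y}=(1-2\theta)\log(1-2\theta)-2(1-\theta)\log(1-\theta).$$
Define
$$\beta_r=\sup_\theta\frac{2\theta\,\psi(\theta)}{\chi(\theta)}.$$

**Theorem 2.** *Let $r\ge3$ and $0<\beta<\beta_r$. There is $K=K(r,\beta)$ such that the following holds for every $D$ and every $r$-edge model. For each integer $1\le t\le n/K$, some $S(a)$ with deficit $t$ satisfies*
$$\lambda_t(P_{S(a)})\le K\,\bar p\,(t/n)^\beta,$$
*where $\bar p\le1$ is the mean of $P_{ww}$ over the window bins.*

The constants $\beta_r$ increase with $r$. The table gives lower bounds and the values of $\theta$ that establish them.

| Edges $r$ | 3 | 4 | 6 | 8 | 16 |
|---|---|---|---|---|---|
| $\theta$ | 0.49 | 0.45 | 0.40 | 0.35 | 0.25 |
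| $\beta_r>$ | 0.43 | 0.65 | 0.90 | 1.04 | 1.31 |

In general $\psi\ge\theta-1/r$ and $\chi\le\theta^2/(1-2\theta)$. Taking $\theta=(2r)^{-1/2}$ gives
$$\beta_{2k}\ge2-4/\sqrt k.$$

The proof follows the logarithm of a regularized determinant as the edges move. Each doubling of the deficit forces a fixed amount of correlation between the edges. The same amount is forced on the overfull side of 100% occupancy. The total correlation available is only logarithmic in the peak gain.

### 4.2 A LOCAL INEQUALITY

**Lemma 4.** *Let $A\succeq0$ have rank at most $\rho$. Let $\Lambda,\delta>0$, $\eta=\delta\Lambda$, and $f(U)=\log\det(\eta I+A_U)$. Let $S,B_1,\dots,B_r$ be disjoint, with $|S|=\rho-T$, $T>0$ and $|B_i|=u$. Suppose each $A_{S\cup B_i}$ has at most $q<u$ eigenvalues below $\Lambda$. Put*
$$I_{ij}=f(S\cup B_i)+f(S\cup B_j)-f(S)-f(S\cup B_i\cup B_j).$$
*Then the mean of $I_{ij}$ over $i\ne j$ is at least $-u\log(1-\kappa)$, where*
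$$\kappa=\frac1{r-1}\left(\frac{r(u-q)^2}{(1+\delta)^2u(T+q)}-1\right).$$

*Proof.* On $B=\bigcup B_i$, let $Z$ and $Z^0$ be the Schur complements of the $S$-block in $A+\eta I$ and in $A$. Both are defined by minimizing the quadratic form over the $S$-coordinates, so $Z\succeq Z^0\succeq0$. By interlacing, $A_S$ has nullity at most $q$. Hence $\operatorname{rank}Z^0\le T+q$.

Conjugate both matrices by the block diagonal matrix with blocks $Z_{ii}^{-1/2}$. Call the results $\hat Z$ and $\hat Z^0$.

Fix $i$ and work on $U=S\cup B_i$. The spectral subspace of $A_U$ for eigenvalues at least $\Lambda$ has codimension at most $q$. The subspace $\{x:(A_Ux)_S=0\}$ has dimension at least $u$. Their intersection has dimension at least $u-q$, and on it
$$x_{B_i}^*Z^0_{ii}x_{B_i}=x^*A_Ux\ge\frac{x^*(A_U+\eta I)x}{1+\delta}\ge\frac{x_{B_i}^*Z_{ii}x_{B_i}}{1+\delta}.$$
The first inequality also shows that $x\mapsto x_{B_i}$ is injective there. Therefore $\operatorname{tr}\hat Z^0_{ii}\ge(u-q)/(1+\delta)$, and
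$$\|\hat Z\|_F^2\ge\|\hat Z^0\|_F^2\ge\frac{(\operatorname{tr}\hat Z^0)^2}{T+q}\ge\frac{r^2(u-q)^2}{(1+\delta)^2(T+q)}.$$

The diagonal blocks of $\hat Z$ contribute $ru$. So the mean of $\|\hat Z_{ij}\|_F^2/u$ over $i\ne j$ is at least $\kappa$. Finally,
$$I_{ij}=-\log\det(I-\hat Z_{ij}^*\hat Z_{ij}).$$
Jensen's inequality, applied over eigenvalues and then over pairs, proves the lemma. ∎

### 4.3 PROOF OF THEOREM 2

Choose $\theta$ and a small $\sigma\in(0,1)$ such that
$$2(1-\sigma)\theta\psi\ge\beta(1+\sigma)^r\chi.\tag{3}$$
Below, $\delta$ is sufficiently small, $T_0$ is sufficiently large, and $K$ is then sufficiently large. All three depend only on $r$ and $\beta$.

Let $\Lambda\le1$ be the minimum of $\lambda_t(P_{S(a)})$ over $T(a)=t$. We may assume $\Lambda>0$. Put $\eta=\delta\Lambda$ and $Q=I-P$.

**Small eigenvalues on both sides.** If $T(a)\ge t$, then $S(a)$ lies inside a support of deficit $t$. By (1), $P_{S(a)}$ has fewer than $t$ eigenvalues below $\Lambda$. If $T(a)\le0$, then $S(a)$ contains a support of deficit $t$, and the count is at most $2t+|T(a)|$.

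For every $z>0$ we have $(zI+P)^{-1}=(zI+Q)/(z(1+z))$. Jacobi's identity for complementary minors then gives
$$\det(zI+P_S)=z^{|S|-m}(1+z)^{m-|S^c|}\det(zI+Q_{S^c}).\tag{4}$$
So $P_S$ and $Q_{S^c}$ have the same eigenvalues in $(0,1)$, and their nullities differ by $|S|-m$. When $T(a)\le0$, it follows that $Q_{S(a)^c}$ has at most $2t$ eigenvalues below $\Lambda$.

**Cells.** Let $\mathbf e_i$ denote the coordinate vectors of $\mathbb Z^r$, and put $\Phi(a)=\log\det(\eta I+P_{S(a)})$. For $i\ne j$, define
$$\Gamma_i(b)=\Phi(b+\mathbf e_i)-\Phi(b),\qquad\mu_{ij}(b)=\Gamma_i(b)-\Gamma_i(b+\mathbf e_j).$$
Let $w$ be bin number $b_i+1$ of $W_i$. Then $e^{\Gamma_i(b)}$ is the Schur complement of $\eta I+P$ at $w$, given $S(b)$. It decreases as bins are added, and it lies between $\eta$ and $\eta+P_{ww}$.

Thus $\mu_{ij}\ge0$. Along any line parallel to $\mathbf e_j$, the sum telescopes:
$$\sum_{b\text{ on the line}}\mu_{ij}(b)\le\log(1+P_{ww}/\eta).\tag{5}$$
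We call $b$ a cell, and call $T(b)-1$ its level.

**The bound at one base point.** Suppose $|T(a)|=T\ge T_0t$, and put $u=\lfloor\theta T\rfloor$. The base points used below are far enough from the boundary of $\{0,\dots,n\}^r$ for the following sets to exist.

If $T(a)>0$, apply Lemma 4 to $P$, with $S=S(a)$ and $B_i$ the next $u$ bins of $W_i$. Then
$$I_{ij}=\sum_{0\le x,y<u}\mu_{ij}(a+x\mathbf e_i+y\mathbf e_j).$$

If $T(a)<0$, apply Lemma 4 to $Q$, with $S=S(a)^c$ and $B_i$ the last $u$ occupied bins of $W_i$. The prefactor in (4) cancels from $I_{ij}$, leaving
$$I_{ij}=\sum_{0\le x,y<u}\mu_{ij}\big(a-(x+1)\mathbf e_i-(y+1)\mathbf e_j\big).$$

In the two cases the cells have levels $\pm(T-1-x-y)$, and we may take $q=2t$. As $\delta\to0$ and $T_0\to\infty$, the quantity $\kappa$ tends to $(r\theta-1)/(r-1)$. We may therefore arrange that
$$\operatorname*{mean}_{i\ne j}I_{ij}\ge(1-\sigma)\,\theta\psi\,T.\tag{6}$$

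**Summation over scales.** Choose $a^0$ with $T(a^0)=0$ and with all coordinates within 1 of $(m-|S_0|)/r$. That number lies in $[n/r,\,n-n/r]$. Put $h=\lfloor n/(4r^2)\rfloor$ and $H=\lfloor\sigma h\rfloor$.

Take as base points all $a$ such that
$$|a_l-a_l^0|\le h\quad(l<r),\qquad T_0t\le|T(a)|\le H.$$
All points used below are within $2rh\le n/(2r)$ of $a^0$ in every coordinate. They therefore lie in the interior of the box.

Each signed value of $T(a)$ has $(2h+1)^{r-1}$ base points. Multiply (6) by $T^{-2}$ and sum over them. The right side totals at least
$$2(1-\sigma)\,\theta\psi\,(2h+1)^{r-1}\log\frac H{T_0t}.\tag{7}$$

On the left side, a cell of level $\pm\ell$ receives total weight at most
$$\sum_{\substack{x,y\ge0\\ \max(x,y)<\theta(\ell+1+x+y)}}\frac1{(\ell+1+x+y)^2}.$$
This is a Riemann sum over a region that is bounded after scaling by $\ell$, because $\theta<1/2$. As $\ell\to\infty$, it tends to the integral of $(1+x+y)^{-2}$ over $\{x,y\ge0:\max(x,y)<\theta(1+x+y)\}$. The substitution $(x,y)\mapsto(x,y)/(1+x+y)$ shows that the integral equals $\chi$. Every cell used has $\ell\ge(1-2\theta)T_0$, so its weight is at most $(1+\sigma)\chi$.

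Fix $i\ne j$, and group the cells into lines parallel to $\mathbf e_j$. Each line meets $\{T=0\}$ at one point. That point differs from the base point by at most $H$ in each coordinate, so it belongs to
$$\mathcal G=\{z:\ T(z)=0,\ |z_l-a^0_l|\le h+H\text{ for }l<r\}.$$
This set has at most $(1+\sigma)^{r-1}(2h+1)^{r-1}$ elements.

Under the uniform distribution on $\mathcal G$, each value of $z_i$ has probability at most $1/(2h+1)\le4r^2/n$. This also holds for $i=r$, since $z_r$ is a constant minus a sum of independent uniform variables. The mean of $P_{ww}$ in (5) over $\mathcal G$ is therefore at most $4r^3\bar p$. By (5) and Jensen's inequality, the left side totals at most
$$(1+\sigma)^r\chi\,(2h+1)^{r-1}\log(1+4r^3\bar p/\eta).\tag{8}$$

Comparing (7) with (8) and using (3), we obtain
$$1+\frac{4r^3\bar p}{\delta\Lambda}\ge\Big(\frac H{T_0t}\Big)^\beta.$$
For $t\le n/K$, the right side is at least 2 and $H\ge\sigma n/(8r^2)$. Rearranging gives $\Lambda\le K\bar p\,(t/n)^\beta$. ∎

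### 4.4 MULTIBAND SIGNALS AND GAUSSIAN PROJECTIONS

**Corollary 1.** *Let $k\ge2$ and $0<\beta<\beta_{2k}$. There is $c=c(k,\beta)>0$ such that, for every $D$ with $d\ge2$ and every integer $1\le t\le cm$, some $k$-band support of deficit $t$ has*
$$G(S)\ge c\,d\,\varepsilon^{-\beta},\qquad L(S)\ge c\,d\,\varepsilon^{1-\beta}.$$
*Its bands have width at least $m/(2k)$, and its gaps have width at least $\lfloor m/(8k)\rfloor$.*

*Proof.* Put $n=\lfloor m/(8k)\rfloor$. Divide $m-n$ core bins into $k$ nearly equal intervals. Flank each interval with two windows, and leave $n$ unused bins between neighboring groups.

This layout has length at most $11m/8$, so it has at least $N/4$ translates. Since $\operatorname{tr}P=m$, some translate has $\bar p\le4/d$. Apply Theorem 2, using $G\ge1/\lambda_t$ and $L\ge t/(m\lambda_t)$. ∎

Take $t=1$ and add one bin. By (1), at exactly 100% occupancy some support has $G\ge c\,d\,m^\beta$ and $L\ge c\,d\,m^{\beta-1}$, for large $m$ and after adjusting $c$.

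For comparison, the following standard estimate gives the Gaussian exponents.

**Proposition 1.** *Let $D$ have independent standard real Gaussian entries, and let $1\le t\le m/2$. With probability at least $1-(N+1)^{2k}e^{-t^2/(32m)}-e^{-N/2}$, every support with at most $k$ bands and deficit $t$ satisfies $G\le144\,d\,\varepsilon^{-2}$ and $L\le576\,d\,\varepsilon^{-1}$.*

*Proof.* We use the bounds of [13]. For an $m\times q$ Gaussian matrix with $q\le m$, each of the events $\sigma_{\min}<\sqrt m-\sqrt q-s$ and $\sigma_{\max}>\sqrt m+\sqrt q+s$ has probability at most $e^{-s^2/2}$.

A union bound gives $\|D\|\le3\sqrt N$ and $\sigma_{\min}(D_S)\ge t'/(4\sqrt m)$ for all supports with at most $k$ bands and any deficit $t'\ge t$. Since $P\succeq D^*D/\|D\|^2$, deleting edge bins in (1) gives
$$\lambda_\ell(P_S)\ge\frac{(t+\ell-1)^2}{144\,mN}.$$
Taking $\ell=1$ bounds $G$, and summing reciprocals bounds $L$. ∎

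Hence, with $m\to\infty$ first and then $\varepsilon\to0$, the optimal exponent of $G$ lies in $[2-4/\sqrt k,\,2]$. That of $L$ lies in $[1-4/\sqrt k,\,1]$.

**Corollary 2 (universally decodable matrices).** *Let $r\ge3$ and $0<\beta<\beta_r$. For any $n\times n$ matrices $M_1,\dots,M_r$ of norm at most 1, some square matrix formed from leading columns of the $M_i$ has $\sigma_{\min}\le K'n^{-\beta/2}$, where $K'=K'(r,\beta)$.*

*Proof.* We may assume that $n$ is large and that $D=[M_1,\dots,M_r]$ has full rank. Apply Theorem 2 with empty core and $t=1$, use $D^*D\preceq rP$, and add one column. ∎

### 4.5 NONUNIFORM SAMPLING

**Corollary 3.** *Let $X\subset\mathbb R$ be uniformly discrete, with $\liminf_{R\to\infty}|X\cap[0,R]|/R\le1$. Fix $k\ge2$ disjoint closed intervals of total length 1, a tolerance $\omega>0$, and $0<\beta<\beta_{2k}$. For every sufficiently small $\varepsilon$, the endpoints can be moved by at most $\omega$ to give a set $\Omega$ with $|\Omega|\le1-\varepsilon$ that contains the spectrum of some $f\neq0$ satisfying*
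$$\sum_{x\in X}|f(x)|^2\le C\varepsilon^\beta\|f\|_2^2.$$
*The constant $C$ does not depend on $\varepsilon$.*

*Proof.* We may assume $\omega$ is less than a third of every length and every gap. Put $r=2k$ and $M=\lceil r/\varepsilon\rceil$, and divide the frequency axis into cells of width $1/M$.

Choose a Schwartz function with spectrum in one cell whose translates by multiples of $(1+\varepsilon)M$ are orthonormal. Keep the translates by amounts in $[\sqrt R,R-\sqrt R]$, and modulate them into each cell. This gives $q\sim R/((1+\varepsilon)M)$ orthonormal functions per cell. They serve as bins, ordered by cell.

At each endpoint, take a window of $\lfloor\omega M\rfloor-1$ cells on either side of the nearest cell boundary. The remaining cells inside the intervals form the core. Let $D$ sample these functions on $X\cap[0,R]$, and put $m=\lceil(1+\varepsilon)R\rceil$.

For arbitrarily large $R$, the matrix $D$ has at most $m$ rows. Choose a rank-$m$ projector $P$ whose range contains the range of $D^*$. The Plancherel–Pólya inequality gives $D^*D\preceq C_0P$, with $C_0$ independent of $\varepsilon$ and $R$. Also $m-|S_0|=(r/2+O(\varepsilon/\omega))n$, so Definition 1 applies for small $\varepsilon$.

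Apply Theorem 2 to $P$ with $t=\lceil5\varepsilon R\rceil$, so that $t/n=O(\varepsilon/\omega)$. It yields a function $f$ of unit norm whose samples in $[0,R]$ have energy $O(\varepsilon^\beta)$. By rapid decay, its other samples have energy $o(1)$ as $R\to\infty$. The cells that meet its support have total length at most
$$(1-4\varepsilon)(1+\varepsilon)+r/M+o(1)\le1-\varepsilon.\qquad∎$$

## 5. FUTURE WORK

The optimal exponent of the peak gain is not determined for any fixed $r\ge3$. For three edges, in the models of Theorem 1, it lies between $0.43$ and a constant smaller than 1.

Whether the folding loss can stay bounded with four to seven edges is also open. This range includes two and three unrestricted bands. Finally, the front end of Section 3 uses the locations of the windows, and we have not studied its realization in hardware.

## 6. SUMMARY

The nearly full occupancy that VPU reaches without noise carries a noise penalty set by the number of unknown band edges. One band has no penalty beyond the downsampling factor. With three edges in suitable known windows, the peak gain must diverge but the folding loss can stay bounded. With four or more bands, both diverge for every linear front end, at exponents that approach those of Gaussian projections as the number of bands grows.

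## REFERENCES

[1] K. W. Forsythe, J. I. Goodman, M. R. Green, B. A. Miller, G. M. Raz, and J. H. Jackson, "Analog-to-Information Study Phase Final Report," Project Report A2I-1, MIT Lincoln Laboratory, 2007.

[2] Y. Chen, A. J. Goldsmith, and Y. C. Eldar, "On the minimax capacity loss under sub-Nyquist universal sampling," arXiv:1304.7751.

[3] M. Haikin, R. Zamir, and M. Gavish, "Random subsets of structured deterministic frames have MANOVA spectra," arXiv:1701.01211.

[4] A. Olevskii and A. Ulanovskii, "Universal sampling and interpolation of band-limited signals," *Geom. Funct. Anal.*, vol. 18, 2008.

[5] B. Matei and Y. Meyer, "Simple quasicrystals are sets of stable sampling," *Complex Var. Elliptic Equ.*, vol. 55, pp. 947–964, 2010.

[6] N. Lev, "Riesz bases of exponentials on multiband spectra," arXiv:1101.3894.

[7] A. Ganesan and P. O. Vontobel, "On the existence of universally decodable matrices," *IEEE Trans. Inf. Theory*, vol. 53, pp. 2572–2575, 2007.

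[8] A. Ramamoorthy, L. Tang, and P. O. Vontobel, "Universally decodable matrices for distributed matrix-vector multiplication," arXiv:1901.10674.

[9] J. Beck, "The modulus of polynomials with zeros on the unit circle: a problem of Erdős," *Ann. of Math.*, vol. 134, 1991.

[10] C. N. Linden, "The modulus of polynomials with zeros on the unit circle," *Bull. London Math. Soc.*, vol. 9, 1977.

[11] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[12] J. H. Conway, R. H. Hardin, and N. J. A. Sloane, "Packing lines, planes, etc.: packings in Grassmannian spaces," *Experiment. Math.*, vol. 5, 1996.

[13] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001, Theorem II.13.
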